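\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{Proximal Optimistic Descent--Ascent beyond the Step Size $1/(2L)$ for Convex-Concave Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
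\maketitle

\begin{abstract}
Ouyang proved convergence of the iterates and of the ergodic function values of a proximal descent--ascent algorithm for saddle functions with a smooth coupling and two regularizers. In the convex case, the hypotheses force the extrapolation parameter $\theta$ to tend to $1$ and the step size to stay below $1/(2L)$. For general monotone inclusions neither restriction can be relaxed. We show that for saddle-point problems both can. For every smooth coupling, $\theta=1$ admits the step size $11/(20L)$, and every $\theta\in(1/2,1]$ admits an explicit range of steps. For a bilinear coupling $\innp{Ax,y}$ with arbitrary regularizers and $\theta\in(0,1]$, we prove that the exact convergence region is $\tau\sigma\norm{A}^2<(2\theta-1)/(\theta^2(2\theta+1))$. The same bound holds for nonlinear couplings, up to a term linear in the diagonal Lipschitz constants.
\end{abstract}

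\section{Introduction}

Let $\mathcal H_1$ and $\mathcal H_2$ be real Hilbert spaces, and consider
\[
f(x,y)=f_1(x)+\Phi(x,y)-f_2(y)\qquad\text{on }\ \Omega:=\dom f_1\times\dom f_2,
\]
where $f_1,f_2$ are convex and $\Phi$ is smooth and convex-concave. A point $(x^*,y^*)\in\Omega$ is a \emph{saddle-point} if $f(x^*,y)\le f(x^*,y^*)\le f(x,y^*)$ for all $(x,y)\in\Omega$. We assume that one exists and write $f^*:=f(x^*,y^*)$.

We study the scheme \eqref{eq:alg} of \cite{Ouyang}, with limiting step sizes $\tau,\sigma$ and limiting extrapolation parameter $\theta$. From now on the step sizes are absorbed into the Lipschitz constant $L$, so that $L\le\tau\operatorname{Lip}(\nabla\Phi)$ when $\tau=\sigma$. With the block Lipschitz constants of Assumption~\ref{as:f}, put
\[
\kappa:=\sqrt{\tau\sigma}\min\{L_{xy},L_{yx}\},\qquad
\omega:=\max\{\tau L_{xx},\sigma L_{yy}\},\qquad
\ell_\theta:=\sqrt{\frac{2\theta-1}{\theta^2(2\theta+1)}}.
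\]
Our main result is Theorem~\ref{th:main}. For $\theta\in(1/2,1]$, it gives weak convergence of the iterates, the rate $O(1/K)$ for the ergodic gap and function values, and $f(x^k,y^k)\to f^*$, under any one of the conditions
\begin{align}
&\theta=1\quad\text{and}\quad L\le 11/20,\tag{A}\label{A}\\
&L^2+(1-\theta)^2<1/4,\tag{B}\label{B}\\
&\kappa+C_\theta\,\omega<\ell_\theta.\tag{C}\label{C}
\end{align}
The coupling may be nonlinear in all three cases. The constant $C_\theta$ depends only on $\theta$, and $\ell_\theta$ is best possible for every $\theta$.

\subsection{Related Work}

\begin{enumerate}
\item For merely convex regularizers, the hypotheses of \cite[Theorems 3.11 and 3.13]{Ouyang} imply $\theta=1$ and $L<1/2$ (Remark~\ref{rem:compare}). We keep the assumptions on $f$ made there and enlarge the set of parameters.

\item For $\theta=1$ the scheme is the forward-reflected-backward method of Malitsky and Tam \cite{MT}, who proved convergence for $L<1/2$. As far as we know, this is the best published range for nonlinear couplings with regularizers. Shehu \cite{Shehu1} showed that it is sharp for general monotone inclusions, using a skew backward operator. Condition \eqref{A} shows that it is not sharp for saddle-point problems. The range $\theta<1$ has no counterpart at all for general inclusions (Remark~\ref{rem:skew}).

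\item For bilinear problems without regularizers the scheme is linear, and its stability is known from spectral analysis \cite{ZY,dMR}. The constant $\ell_1=1/\sqrt3$ also appears for affine operators in \cite[Theorem 10.3]{Shehu2}. We claim no novelty for the necessity of $\kappa<\ell_\theta$. The contribution of \eqref{C} is sufficiency for every $\theta\in(1/2,1]$, with arbitrary regularizers and with nonlinear couplings. For bilinear couplings, the best choice of $\theta$ raises the bound on $\tau\sigma\norm{A}^2$ from $1/4$ to $10\sqrt5-22\approx0.3607$, which no argument can achieve at $\theta=1$. The Chambolle--Pock method updates $x$ and $y$ sequentially and has a different, larger region \cite{BUG}.

\item The tools come from control theory. We use multipliers of Zames--Falb type \cite{ZF} and a homotopy argument modelled on that of Megretski and Rantzer \cite{MR}. Such tools were applied to optimization in \cite{LRP} and to optimistic methods in \cite{ZBLG,AP}. Identity \eqref{eq:transport} is a form of the transportation formula of \cite{BSS}.
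\end{enumerate}

\subsection{Outline}

Section~\ref{sec:pre} proves the inequalities on the unit circle that correspond to \eqref{A}--\eqref{C}. Section~\ref{sec:main} turns them into an energy estimate for the algorithm. The convergence theorem and its sharpness are in Section~\ref{sec:convex}, and linear convergence is in Section~\ref{sec:linear}.

\section{Preliminaries}\label{sec:pre}

\begin{fact}[{\cite[Lemma 2.47]{BC}}]\label{f:opial}
Let $Z$ be a nonempty subset of a Hilbert space. If $\norm{z^k-z}$ converges for each $z\in Z$ and all weak sequential cluster points of $(z^k)$ lie in $Z$, then $(z^k)$ has a weak limit in $Z$.
\end{fact}

\begin{fact}[Fej\'er--Riesz]\label{f:FR}
A trigonometric polynomial that is nonnegative on the unit circle equals $|h(w)|^2$ there, for some complex polynomial $h$.
\end{fact}

Fix $\theta\in(1/2,1]$ and set $e:=1-\theta$ and $u:=2\theta-1$. The variable $w=c+is$ ranges over the unit circle. For $j\ge1$, let
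\[
P_j(w):=\sum_{l=0}^{j-1}(j-l)w^l,\qquad Q_j(w):=|1+w+\dots+w^{j-1}|^2.
\]
Let $\mathcal P$ and $\mathcal Q$ consist of the sums $\sum_j\pi_jP_j$ and $\sum_j\pi_jQ_j$, respectively, with $\pi_j\ge0$ and $\sum_jj^2\pi_j<\infty$. For $P\in\mathcal P$, define
\[
R_P:=\tfrac12-ec+\re\big((1-w)P\big),\qquad
V_P:=w-e\theta w^2+\big((1+\theta)w-\theta w^2\big)P.
\]

\begin{lemma}\label{l:cert1}
\begin{enumerate}
\item If $\theta=1$, there are $P\in\mathcal P$ and $Q\in\mathcal Q$ such that
\[
\min_{|w|=1}\Big(R_P-\tfrac7{45}|V_P-Q|^2\Big)>\tfrac{45}{28}\big(\tfrac{11}{20}\big)^2.
\]
\item For $P=0$ and $Q=e(2-\theta)Q_1$, we have $R_P-\frac14|V_P-Q|^2\ge\frac14-e^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Take
\[
P=\frac17\sum_{j\ge2}2^{1-j}P_j=\frac{6+w}{7(2-w)},\qquad
Q=\frac2{25}\sum_{j\ge1}\Big(\frac35\Big)^{j-1}Q_j-\frac{Q_1}{14}=\frac4{17-15c}-\frac1{14}.
\]
Since $2/25>1/14$, we have $Q\in\mathcal Q$. Moreover,
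\[
V_P=\frac{w(13+w)}7,\qquad R_P=\frac12+\frac17\Big(c+5-\frac6{5-4c}\Big).
\]
With $q:=7Q$, this gives $315\big(R_P-\frac7{45}|V_P-Q|^2\big)=\frac{307}2+G$, where
\[
G:=59+19c-\frac{270}{5-4c}+2(2c^2+13c-1)q-q^2.
\]
Substituting $c=(1-\zeta)/(1+\zeta)$ with $\zeta\ge0$, we obtain
\[
4(1+\zeta)^2(1+9\zeta)(1+16\zeta)^2G=15+4621\zeta+1461\zeta^2-9201\zeta^3+59464\zeta^4+7920\zeta^5.
\]
The negative term is dominated by $4621\zeta$ if $\zeta\le1/2$, and by $59464\zeta^4$ otherwise. Hence $G\ge0$ on the circle. Finally, $315\cdot\frac{45}{28}\big(\frac{11}{20}\big)^2<153.2<\frac{307}2$.

(ii): The function $|w-e\theta w^2-Q|^2$ is convex in $c$ and equals $(1\mp2e)^2$ at $c=\pm1$. It is therefore at most $1+4e^2-4ec$, which gives the claim.
\end{proof}

\begin{lemma}\label{l:cert2}
There is $t>0$ such that $P=tP_3$ satisfies $R_P\ge u/2$ and $R_P\ge\ell_\theta|\im V_P|$.
\end{lemma}

\begin{proof}
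Set $\nu:=\theta^2(2\theta+1)=(1+u)^2(2+u)/4$ and $\xi:=u\nu$, so that $\nu\ell_\theta=\sqrt\xi$. Let
\[
t:=\frac{u(1+u)^2(5-u^2)}{4(7+u-3u^2-u^3)},\qquad
p_0:=\frac{9+u-4u^2+u^3+u^4}{7+u-3u^2-u^3}.
\]
We shall use the four bounds
\begin{equation}\label{eq:bounds}
t\ge\tfrac5{18}\xi,\qquad t\le u,\qquad p_0\le\tfrac13(4+2u^2),\qquad p_0\le\tfrac13(4+2t).
\end{equation}
After denominators are cleared, they read
\begin{gather*}
20+7u^2+25u^3+5u^4\ge45u,\qquad (1-u)(23+17u+u^2-u^3)\ge0,\\
1+u+14u^2\ge5u^3+9u^4+2u^5,\qquad 2+7u+10u^2\ge10u^3+8u^4+u^5.
\end{gather*}
The first follows from the AM--GM inequalities $17+25u^3\ge36u$ and $3+7u^2\ge9u$. The others are evident for $0<u\le1$.

Let $D:=2-2c\in[0,4]$. Expanding the definitions gives
\[
2R_P=u+eD+tD(14-7D+D^2)\ge u,\qquad \im V_P=sY,
\]
where
\[
Y:=Y_0+tY_1,\qquad Y_0:=1-e\theta(2-D)>0,\qquad Y_1:=(\theta D+e)(3-D)^2+1+3\theta>0.
\]
Introduce
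\begin{gather*}
\Delta:=\theta D-u,\qquad \Gamma:=2\nu D-\Delta>0,\qquad X:=1+eD+tD(2-D)(3-D),\\
\Lambda:=(1+\theta)(3-D)+1,\qquad p:=p_0-tD\Lambda.
\end{gather*}
Comparison of the coefficients of the powers of $D$ verifies
\begin{equation}\label{eq:ids}
\begin{gathered}
2(1+\theta D)R_P=2DY-\Delta X,\qquad \nu X=Y+u\Delta p,\\
4\xi s^2(1+\theta D)^2=\Gamma^2-\Delta^2(1+\xi D^2).
\end{gathered}
\end{equation}
(The numbers $t$ and $p_0$ are chosen to make the second identity hold.) The first two identities give $2\nu(1+\theta D)R_P=\Gamma Y-u\Delta^2p$. The third, with $\sqrt{\Gamma^2-a}\le\Gamma-a/(2\Gamma)$, then yields
\[
2\nu(1+\theta D)\big(R_P-\ell_\theta|s|Y\big)\ge\frac{\Delta^2}{2\Gamma}\Big(Y(1+\xi D^2)-2up\Gamma\Big).
\]
It remains to prove
\begin{equation}\label{eq:goal}
Y(1+\xi D^2)-2up\Gamma\ge0,
\end{equation}
and we may assume $p>0$.

\emph{Case $0\le D\le1$.} By \eqref{eq:ids}, $Y|_{D=0}=\nu+u^2p_0$. Since $e\le\theta$ and $t\le u\le\theta$,
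\[
Y-Y|_{D=0}=D\big[e\theta+t\big(\theta(3-D)^2-e(6-D)\big)\big]\ge De(\theta-t)\ge0.
\]
From $\Lambda\ge4$ we get $p\le p_0-\frac{10}9\xi D$, and from $\nu\le3\theta$ we get $u\Gamma\le\frac53\xi D+u^2$. Also $\frac53p_0-\frac{10}9u^2\le\frac{20}9$ by \eqref{eq:bounds}. So the left side of \eqref{eq:goal} is at least
\begin{equation}\label{eq:quad}
(\nu-u^2p_0)-\tfrac{40}9\xi D+\xi\big(\nu+u^2p_0+\tfrac{100}{27}\xi\big)D^2.
\end{equation}
We have $0<p_0\le2$ and $\nu-2u^2\ge a:=\frac12+u-\frac12u^2\ge u^2$. Therefore
\begin{align*}
&\frac1\nu\Big[(\nu-u^2p_0)\big(\nu+u^2p_0+\tfrac{100}{27}\xi\big)-\tfrac{400}{81}\xi\Big]
\ge a+\tfrac23u^2+\tfrac{100}{27}ua-\tfrac{400}{81}u\\
&\qquad\ge\tfrac12-\tfrac{21}{10}u+\tfrac{19}5u^2-2u^3
=(1-u)\big(\tfrac12-\tfrac85u+2u^2\big)+\tfrac15u^2>0.
\end{align*}
Thus the quadratic \eqref{eq:quad} has negative discriminant and is positive.

\emph{Case $1\le D\le4$.} Here $\Delta\ge0$, so $u\Gamma\le2\xi D$. As $\xi\le4t$, it suffices to show $p\le Y\big(\frac1{16tD}+\frac D4\big)$. By the last bound in \eqref{eq:bounds}, this follows from
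\begin{equation}\label{eq:high}
\frac{Y_0D}4+\frac{Y_1}{16D}+\frac{Y_0}{16tD}+\frac{tD}4Z\ge\frac43,
\qquad\text{where } Z:=Y_1+4\Lambda-\frac8{3D}.
\end{equation}
The function $Z$ is affine in $\theta$, with slope $(D-1)(3-D)^2+4(3-D)+3>0$. Evaluating it at $\theta=1/2$ gives
\[
Z-\big(\tfrac{21}4-D\big)^2\ge\tfrac{95}{16}-\tfrac32D-\tfrac8{3D}+\tfrac12(D-1)(D-3)^2.
\]
The sum of the first three terms on the right is concave and is positive at $D=1$ and $D=3$. On $[3,4]$ we have $\frac8{3D}\le2-\frac D3$, so the right side is at least $\frac7{16}-\frac76(D-3)+(D-3)^2>0$. Hence $Z\ge(\frac{21}4-D)^2$ on $[1,4]$.

Applying AM--GM to its last two terms, we see that the left side of \eqref{eq:high} is at least
\[
\tfrac{21}{16}\min\{Y_0,1\}+\frac{Y_1}{16D}.
\]
Note that $Y_1\ge(3-D)^2+\frac52$. For $D\ge2$ we have $Y_0\ge1$, and the displayed quantity is at least $\frac{21}{16}+\frac5{128}>\frac43$. For $D\le2$ we have $Y_0\ge(2+D)/4$, and it exceeds $\frac43$ by at least $(75D^2-202D+138)/(192D)>0$.
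\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Settings}

The assumptions on $f$ are those of \cite{Ouyang}.

\begin{assumption}\label{as:f}
Each $f_i$ is proper, lower semicontinuous and convex with modulus $\mu_i\ge0$, and has a closed domain. For $(x,y)\in\Omega$, the functions $\Phi(\cdot,y)$ and $-\Phi(x,\cdot)$ are real-valued, convex and Fr\'echet differentiable. On $\Omega$,
\begin{align*}
\norm{\nabla_x\Phi(x,y)-\nabla_x\Phi(x',y')}&\le L_{xx}\norm{x-x'}+L_{xy}\norm{y-y'},\\
\norm{\nabla_y\Phi(x,y)-\nabla_y\Phi(x',y')}&\le L_{yx}\norm{x-x'}+L_{yy}\norm{y-y'}.
\end{align*}
\end{assumption}

Given $\tau,\sigma>0$, equip $\mathcal H:=\mathcal H_1\times\mathcal H_2$ with the Hilbert norm $\norm{(x,y)}^2:=\norm x^2/\tau+\norm y^2/\sigma$. Let $\Pi$ be the orthogonal projection onto the closed linear span of $\Omega-\Omega$. For $z=(x,y)$, define
\[
g(z):=f_1(x)+f_2(y),\qquad Bz:=\Pi\big(\tau\nabla_x\Phi(z),-\sigma\nabla_y\Phi(z)\big)\quad(z\in\Omega).
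\]
The values of $\partial g$ are invariant under translation by $\ker\Pi$, so $\Pi$ does not affect $\partial g+B$. The saddle-points of $f$ are the zeros of $\partial g+B$. We define $L$ to be the Lipschitz constant of $B$ on $\Omega$.

\begin{lemma}\label{l:op}
We have $L\le\omega/2+\sqrt{\omega^2/4+\kappa^2}\le\kappa+\omega$. Moreover, for $z,z'\in\Omega$,
\begin{equation}\label{eq:op}
\norm{Bz-Bz'}\le L\norm{z-z'},\qquad 0\le\innp{Bz-Bz',z-z'}\le\omega\norm{z-z'}^2.
\end{equation}
\end{lemma}

\begin{proof}
Fix $z,z'\in\Omega$ and $v\in\operatorname{span}(\Omega-\Omega)$. Choose a product of two polytopes in $\Omega$ that contains $z,z'$ and whose affine hull is parallel to $v$. On its relative interior, $\Phi$ has a Lipschitz gradient. Mollification within the affine hull preserves convexity-concavity and the four Lipschitz bounds.

In orthonormal coordinates, the mollified Hessians have the form $\left(\begin{smallmatrix}S_1&M\\M^\top&-S_2\end{smallmatrix}\right)$ with $0\preceq S_i\preceq\omega I$ and $\norm M\le\kappa$. At $(a,b)$, the associated quadratic form has absolute value at most $\omega\max\{\norm a^2,\norm b^2\}+2\kappa\norm a\norm b$. So the Hessian has norm at most $L_0:=\omega/2+\sqrt{\omega^2/4+\kappa^2}$. Changing the sign of the second block row preserves the norm and gives a matrix with symmetric part $\operatorname{diag}(S_1,S_2)$.

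Integrate along segments, remove the mollification, and pass to the relative boundary by continuity. This gives $\innp{Bz-Bz',v}\le L_0\norm{z-z'}\norm v$ and the second part of \eqref{eq:op}. The vectors $v$ are dense in the range of $\Pi$, so $L\le L_0$.
\end{proof}

\subsection{Algorithm}

Write $z^k=(x^k,y^k)$ and start from $z^{-1}=z^0\in\Omega$. With positive parameters, the scheme of \cite{Ouyang} is
\begin{equation}\label{eq:alg}
\begin{aligned}
x^{k+1}&=\Prox_{\tau_kf_1}\Big(x^k-\tau_k\big((1+\lambda_k)\nabla_x\Phi(z^k)-\lambda_k\nabla_x\Phi(z^{k-1})\big)\Big),\\
y^{k+1}&=\Prox_{\sigma_kf_2}\Big(y^k+\sigma_k\big((1+\theta_k)\nabla_y\Phi(z^k)-\theta_k\nabla_y\Phi(z^{k-1})\big)\Big).
\end{aligned}
\end{equation}

\begin{assumption}\label{as:par}
The sequences $(\tau_k)$ and $(\sigma_k)$ have bounded variation and positive limits $\tau$ and $\sigma$. For some $\theta\in(1/2,1]$, we have $\sum_k\big((\lambda_k-\theta)^2+(\theta_k-\theta)^2\big)<\infty$.
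\end{assumption}

Put $b_k:=Bz^k$, $\delta_k:=z^k-z^{k-1}$ and $\beta_k:=b_k-b_{k-1}$. By the optimality conditions in \eqref{eq:alg}, for each $k\ge1$ there is $a_k\in\partial g(z^k)$ with
\begin{equation}\label{eq:rec}
v_k:=a_k+b_k=-\delta_k+\beta_k-\theta\beta_{k-1}+r_k,\qquad r_k:=N_k\delta_k+M_k\beta_{k-1}.
\end{equation}
Here $N_k:=\operatorname{diag}(1-\tau/\tau_{k-1},1-\sigma/\sigma_{k-1})$ and $M_k:=\operatorname{diag}(\theta-\lambda_{k-1},\theta-\theta_{k-1})$, both of which vanish for constant parameters. In general,
\[
\eta_m:=\sup_{k\ge m}\norm{N_k}+\sum_{k\ge m}\norm{N_{k+1}-N_k}+\Big(\sum_{k\ge m}\norm{M_k}^2\Big)^{1/2}\longrightarrow0.
\]

\begin{remark}\label{rem:compare}
Consider \cite[Theorems 3.11 and 3.13]{Ouyang} with $\mu_1=\mu_2=0$. (In the constant $\eta_y$ there, we read $L_{xx}$ as $L_{xy}$, as \cite[Lemma 3.7]{Ouyang} requires.) The steps are bounded and satisfy $\tau_{k+1}\ge\tau_k/\theta_{k+1}$ and $\sigma_{k+1}\ge\sigma_k/\theta_{k+1}$, with $\lambda_k=\theta_k\le1$. So the steps and the weights $t_k=t_0/(\theta_1\cdots\theta_k)$ are nondecreasing and bounded, and $\sum_k(1-\theta_k)<\infty$. Thus Assumption~\ref{as:par} holds with $\theta=1$.

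The conditions $\eta_x,\eta_y>0$ there imply
\[
(1-2\tau L_{xx})(1-2\sigma L_{yy})>\tau\sigma(L_{xy}+L_{yx})^2,
\]
with both factors positive. Hence $1-2\omega>4\kappa^2$, and Lemma~\ref{l:op} gives $L<1/2$.
\end{remark}

\subsection{Auxiliary Results}

Let $\mathsf F$ be the shift $(\mathsf F\delta)_k=\delta_{k+1}$ on $\ell^2(\mathbf Z;\mathcal H)$. A function $G$ on the unit circle with real, absolutely summable Fourier coefficients acts on this space as $G(\mathsf F)$, which we also denote by $G$. Its adjoint is $\overline G$. By Parseval's identity, $\re G\ge\varepsilon$ implies $\innp{\delta,G\delta}\ge\varepsilon\norm\delta^2$.

\begin{lemma}\label{l:freq}
There is a constant $C_\theta$, depending only on $\theta$, such that under any one of \eqref{A}--\eqref{C} there are $P\in\mathcal P$ and $\varepsilon>0$, depending only on $\theta,L,\omega$, with the following property. Let $(z^k,a_k)_{k\in\mathbf Z}$ be any sequence in the graph of $\partial g$ with finitely many nonzero increments. Let $\delta,\alpha,\beta$ be the increments of $(z^k)$, $(a_k)$, $(Bz^k)$. Then
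\begin{enumerate}
\item $\innp{\alpha,P\delta}\ge0$;
\item $\innp{\delta,R_P\delta}+\innp{\beta,V_P\delta}\ge\varepsilon\norm\delta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): We prove this for all $P\in\mathcal P$, so it suffices to treat $P_j$. We have $(P_j\delta)_k=\sum_{l=0}^{j-1}(z^{k+l}-z^{k-1})$. Summation by parts and the subgradient inequality give
\begin{align*}
\innp{\alpha,P_j\delta}&=\sum_k\innp{a_k,\,z^k-z^{k+j}+j(z^k-z^{k-1})}\\
&\ge\sum_k\Big(g(z^k)-g(z^{k+j})+j\big(g(z^k)-g(z^{k-1})\big)\Big)=0.
\end{align*}

(ii): By \eqref{eq:op}, $\norm\beta\le L\norm\delta$ and
\begin{equation}\label{eq:fejer}
0\le\innp{\beta,Q_j\delta}=\sum_k\innp{Bz^{k+j}-Bz^k,z^{k+j}-z^k}\le\omega j^2\norm\delta^2.
\end{equation}
Hence, for $Q\in\mathcal Q$ and $S>0$,
\[
\innp{\beta,V_P\delta}\ge\innp{\beta,(V_P-Q)\delta}\ge-SL^2\norm\delta^2-\frac1{4S}\norm{(V_P-Q)\delta}^2.
\]
Under \eqref{A}, use Lemma~\ref{l:cert1}(i) and $S=45/28$. Under \eqref{B}, use Lemma~\ref{l:cert1}(ii) and $S=1$.

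For \eqref{C}, we first show that any real polynomials $G,H$ satisfy
\begin{equation}\label{eq:filter}
|\innp{H\beta,G\delta}|\le L\norm{H\delta}\norm{G\delta}+C_{G,H}\,\omega\norm\delta^2.
\end{equation}
Let $N$ bound their degrees. Let $\Omega_k$ be the convex hull of $z^{k-1},\dots,z^{k+N}$, and let $d_k$ be its diameter. Then $\sum_kd_k^2\le(N+1)^2\norm\delta^2$. For a convex combination $p=\sum_j\pi_jz^j$ of these points, put $\bar b:=\sum_j\pi_jBz^j$. For $q\in\Omega_k$,
\begin{equation}\label{eq:transport}
\sum_j\pi_j\innp{Bq-Bz^j,q-z^j}-\innp{Bq-Bp,q-p}
=\innp{Bp-\bar b,q-p}+\sum_j\pi_j\innp{Bz^j,z^j-p}.
\end{equation}
By \eqref{eq:op}, the left side has absolute value at most $\omega d_k^2$. The last sum does not depend on $q$. Therefore
\[
|\innp{Bp-\bar b,q-q'}|\le2\omega d_k^2\qquad(q,q'\in\Omega_k).
\]
The vector $(H\delta)_k$ is a combination of the $z^j$ whose coefficients sum to zero. Thus $(H\delta)_k=\gamma_H(p-p')$ and $(H\beta)_k=\gamma_H(\bar b-\bar b')$ for two such convex combinations, where $\gamma_H\ge0$ depends only on $H$. Likewise $(G\delta)_k=\gamma_G(q-q')$. It follows that
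\[
|\innp{(H\beta)_k,(G\delta)_k}|\le L\norm{(H\delta)_k}\norm{(G\delta)_k}+4\gamma_H\gamma_G\,\omega d_k^2,
\]
and summation proves \eqref{eq:filter}.

Now take $P$ from Lemma~\ref{l:cert2}. By Fact~\ref{f:FR}, $R_P/\ell_\theta+\im V_P=|G+iH|^2$ for some real polynomials $G,H$. Separating the parts that are even and odd under $w\mapsto\overline w$, we find
\[
|G|^2+|H|^2=R_P/\ell_\theta,\qquad V_P=\re V_P+G\overline H-\overline GH.
\]
The even trigonometric polynomial $\re V_P$ is a real linear combination of $Q_1,\dots,Q_5$. So \eqref{eq:fejer} and \eqref{eq:filter} give a constant $C'_\theta$ with
\[
|\innp{\beta,V_P\delta}|\le2L\norm{G\delta}\norm{H\delta}+C'_\theta\omega\norm\delta^2
\le\frac L{\ell_\theta}\innp{\delta,R_P\delta}+C'_\theta\omega\norm\delta^2.
\]
Set $C_\theta:=1+2\ell_\theta C'_\theta/u$. Since $L\le\kappa+\omega$, condition \eqref{C} makes $\varepsilon:=(1-L/\ell_\theta)u/2-C'_\theta\omega$ positive. As $R_P\ge u/2$, assertion (ii) follows.
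\end{proof}

In the rest of the paper, one of \eqref{A}--\eqref{C} is in force unless we say otherwise. In particular, $L<1$. Fix a saddle-point $z^*$, and translate so that $z^*=0$. Set
\[
h_k:=\norm{\delta_k}^2+\norm{\delta_{k-1}}^2,\qquad
E_k:=\norm{z^k}^2+h_k,\qquad
S_{m,n}:=\sum_{k=m+1}^n\norm{\delta_k}^2.
\]

\begin{proposition}\label{p:energy}
There are $C_1,\eta_*>0$, depending only on $\theta,L,\omega$, such that
\begin{equation}\label{eq:star}
\norm{z^n}^2+S_{m,n}+\sum_{k=m+1}^n\innp{v_k,z^k}\le C_1(E_m+h_n)
\end{equation}
whenever $1\le m\le n$ and $\eta_m\le\eta_*$. Each term $\innp{v_k,z^k}$ is nonnegative.
\end{proposition}

\begin{proof}
We assume $\eta_m\le1$. The letter $C$ denotes constants depending only on $\theta,L,\omega$.

\emph{Step 1: one iteration.} Define
\[
W_k:=g(z^k)-g(0)+\innp{b_k,z^k},\qquad
\mathcal E_k:=\tfrac12\norm{z^k}^2-\theta\innp{\beta_k,z^k}-eW_k.
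\]
Since $-B0\in\partial g(0)$, $B$ is monotone and $a_k\in\partial g(z^k)$, we have $0\le W_k\le\innp{v_k,z^k}$. Also $\norm{v_k}^2\le Ch_k$ for $k\ge m$. Hence
\begin{equation}\label{eq:equiv}
\big|\mathcal E_k-\tfrac12\norm{z^k}^2\big|\le C\sqrt{h_k}\,\norm{z^k}\le\tfrac14\norm{z^k}^2+Ch_k.
\end{equation}
For $k\ge2$, the inequality $\innp{a_{k-1},\delta_k}\le g(z^k)-g(z^{k-1})$ gives
\[
\innp{\beta_k,z^k}\le W_k-W_{k-1}-\innp{v_{k-1},\delta_k}.
\]
Write \eqref{eq:rec} as $v_k=-\delta_k+\theta(\beta_k-\beta_{k-1})+e\beta_k+r_k$ and take the inner product with $z^k$. We obtain
\begin{equation}\label{eq:onestep}
\innp{v_k,z^k}\le\mathcal E_{k-1}-\mathcal E_k-c_k+\innp{r_k,z^k},
\end{equation}
where
\begin{align*}
c_k&:=\tfrac12\norm{\delta_k}^2+\innp{\theta\beta_{k-1}+ev_{k-1},\delta_k}\\
&\phantom{:}=\tfrac12\norm{\delta_k}^2+\innp{-e\delta_{k-1}+\beta_{k-1}-e\theta\beta_{k-2}+er_{k-1},\delta_k}.
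\end{align*}

\emph{Step 2: the sum of the $c_k$.} An individual $c_k$ can be negative, so we estimate only the sum. Extend $(z^k,a_k)_{m\le k\le n}$ to $\mathbf Z$ by repeating its first and last terms. Let $\tilde\delta,\tilde\alpha,\tilde\beta$ be the increments of this sequence, as in Lemma~\ref{l:freq}. Then $\norm{\tilde\delta}^2=S_{m,n}$. The formula for $c_k$, and the difference of \eqref{eq:rec} at $k$ and $k-1$, give
\begin{align*}
\sum_{k=m+1}^nc_k&=\innp{\tilde\delta,(\tfrac12-e\mathsf F)\tilde\delta}
+\innp{\tilde\beta,(\mathsf F-e\theta\mathsf F^2)\tilde\delta}+\innp{\rho',\tilde\delta},\\
\tilde\alpha&=-(1-\mathsf F^{-1})\tilde\delta-\big((1+\theta)\mathsf F^{-1}-\theta\mathsf F^{-2}\big)\tilde\beta+\rho.
\end{align*}
The remainders $\rho,\rho'$ consist of the terms $r_m,\dots,r_n$ and of boundary terms at the indices $m+1$, $m+2$, $n+1$, $n+2$. They satisfy
\[
\norm\rho^2+\norm{\rho'}^2\le C(h_m+h_n+\eta_m^2S_{m,n}).
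\]
Subtract $\innp{\tilde\alpha,P\tilde\delta}\ge0$ from the first identity. Lemma~\ref{l:freq}(ii) and Young's inequality yield
\begin{equation}\label{eq:diss}
\begin{aligned}
\sum_{k=m+1}^nc_k&\ge\innp{\tilde\delta,R_P\tilde\delta}+\innp{\tilde\beta,V_P\tilde\delta}
+\innp{\rho',\tilde\delta}-\innp{\rho,P\tilde\delta}\\
&\ge\big(\tfrac\varepsilon2-C\eta_m\big)S_{m,n}-C(h_m+h_n).
\end{aligned}
\end{equation}

\emph{Step 3: variable parameters.} Let $U_{m,n}:=\max_{m\le k\le n}\norm{z^k}^2$. We sum
\[
2\innp{N_k\delta_k,z^k}=\innp{N_kz^k,z^k}-\innp{N_kz^{k-1},z^{k-1}}+\innp{N_k\delta_k,\delta_k}
\]
by parts, and apply the Cauchy--Schwarz inequality to the terms containing $M_k$. This gives
\begin{equation}\label{eq:pert}
\Big|\sum_{k=m+1}^n\innp{r_k,z^k}\Big|\le C\eta_m(U_{m,n}+S_{m,n}+h_m).
\end{equation}
By \eqref{eq:equiv}--\eqref{eq:pert}, the left side of \eqref{eq:star} is at most
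\[
C(E_m+h_n)+C\eta_m(U_{m,n}+S_{m,n}).
\]
Apply this bound at every $n'\in[m,n]$, using $h_{n'}\le h_m+S_{m,n}$. For small $\eta_m$, we get $U_{m,n}\le C(E_m+S_{m,n})$. Substituting this back and decreasing $\eta_*$ once more proves \eqref{eq:star}.
\end{proof}

Because of the term $h_n$, estimate \eqref{eq:star} is compatible with exponential growth. We exclude this by deforming $B$ into a constant operator.

\begin{proposition}\label{p:sum}
We have $\sum_k\norm{\delta_k}^2<\infty$.
\end{proposition}

\begin{proof}
For $\gamma\in[0,1]$, put $B_\gamma:=B0+\gamma(B-B0)$ and
\[
J_\gamma(z,z'):=\Prox_g\big(z-(1+\theta)B_\gamma z+\theta B_\gamma z'\big).
\]
The map $J_\gamma$ is $3$-Lipschitz in each argument, $J_\gamma(0,0)=0$, and
\begin{equation}\label{eq:close}
\norm{J_\gamma(z,z')-J_{\gamma'}(z,z')}\le2|\gamma-\gamma'|(\norm z+\norm{z'}).
\end{equation}
A \emph{$\gamma$-orbit} is a sequence $z^{k+1}=J_\gamma(z^k,z^{k-1})$ with arbitrary $z^{-1},z^0\in\Omega$.

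For fixed $\theta,L,\omega$, the proofs of Lemma~\ref{l:freq} and Proposition~\ref{p:energy} use only \eqref{eq:op}, \eqref{eq:rec} and $0\in\partial g(0)+B0$. Hence every $\gamma$-orbit satisfies \eqref{eq:star} for all $1\le m\le n$, with the same $C_1$.

Call $\gamma$ \emph{good} if all $\gamma$-orbits have square-summable increments. For good $\gamma$, take $m=1$ and $n\to\infty$ in \eqref{eq:star}, and bound $E_1$ by the Lipschitz property of $J_\gamma$. This shows that every $\gamma$-orbit satisfies
\begin{equation}\label{eq:good}
\sum_{k\ge1}\norm{\delta_k}^2\le C_2\big(\norm{z^0}^2+\norm{\delta_0}^2\big),
\end{equation}
with $C_2$ independent of $\gamma$.

\emph{Claim.} There is $\bar\eta\in(0,1]$ with the following property. Suppose that $\gamma$ is good and that a sequence in $\Omega$ satisfies \eqref{eq:star} for some $m$ and all $n\ge m$. Suppose also that
\begin{equation}\label{eq:approx}
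\norm{z^{k+1}-J_\gamma(z^k,z^{k-1})}\le\bar\eta\big(\norm{z^k}+\norm{z^{k-1}}\big)
\end{equation}
for all large $k$. Then the increments of the sequence are square-summable.

Suppose instead that $S_{m,n}\to\infty$. For large $n$, \eqref{eq:star} gives $\norm{z^n}^2+\frac12S_{m,n}\le C_1h_n$. Consequently, $0<E_n\le(C_1+1)S_{m,n}$, and $h_j\ge S_{m,n}/(2C_1)$ for all $j\ge n$. For every $N$, it follows that
\begin{equation}\label{eq:grow}
S_{n,n+2N}=\sum_{l=1}^Nh_{n+2l}\ge\frac{N}{2C_1(C_1+1)}E_n.
\end{equation}
Compare the sequence with the $\gamma$-orbit starting from $(z^{n-1},z^n)$. By \eqref{eq:approx} and induction, the two differ by at most $K_N\bar\eta\sqrt{E_n}$ during the next $2N$ steps, where $K_N$ depends only on $N$. With \eqref{eq:good}, we obtain
\[
S_{n,n+2N}\le\big(2C_2+16NK_N^2\bar\eta^2\big)E_n.
\]
Choose $N>2C_1(C_1+1)(2C_2+1)$, and then $\bar\eta$ with $16NK_N^2\bar\eta^2\le1$. These choices depend only on $C_1$ and $C_2$, and they contradict \eqref{eq:grow}. The claim is proved.

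The value $\gamma=0$ is good, since its orbits are proximal point sequences for $g+\innp{B0,\cdot}$, which is minimized at $0$. By \eqref{eq:close} and the claim, every $\gamma'\in[0,1]$ within $\bar\eta/2$ of a good value is good. Hence $\gamma=1$ is good.

Finally, by \eqref{eq:rec}, the iterates of \eqref{eq:alg} satisfy
\[
\norm{z^k-J_1(z^{k-1},z^{k-2})}\le\norm{r_k}\le\eta_k(\norm{\delta_k}+\norm{\delta_{k-1}}),
\]
and so $\norm{\delta_k}\le\norm{r_k}+4(\norm{z^{k-1}}+\norm{z^{k-2}})$. Since $\eta_k\to0$, they satisfy \eqref{eq:approx} with $\gamma=1$ for large $k$. The claim completes the proof.
\end{proof}

\subsection{Convergence under Convex Assumptions}\label{sec:convex}

Let $(t_k)$ be positive, nondecreasing and bounded. Define
\[
(\hat x_K,\hat y_K):=\Big(\sum_{k=0}^{K-1}t_k\Big)^{-1}\sum_{k=0}^{K-1}t_kz^{k+1}.
\]

\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{as:f} and~\ref{as:par} hold, that $f$ has a saddle-point, and that one of \eqref{A}, \eqref{B}, \eqref{C} holds. Then the iterates of \eqref{eq:alg} have the following properties.
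\begin{enumerate}
\item $(x^k,y^k)$ converges weakly to a saddle-point of $f$.
\item There is a constant $C$ such that, for all $K\ge1$ and $z=(x,y)\in\Omega$,
\[
f(\hat x_K,y)-f(x,\hat y_K)\le\frac{C(1+\norm z)}K,\qquad |f(\hat x_K,\hat y_K)-f^*|\le\frac CK.
\]
\item $\sum_k|f(x^k,y^k)-f^*|^2<\infty$. In particular, $f(x^k,y^k)\to f^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z^*$ be any saddle-point. By Propositions~\ref{p:energy} and~\ref{p:sum}, $(z^k)$ is bounded, $\sum_k\norm{v_k}^2<\infty$, and $\sum_k\innp{v_k,z^k-z^*}<\infty$. Convexity in $x$ and concavity in $y$ give
\begin{equation}\label{eq:gap}
f(x^k,y)-f(x,y^k)\le\innp{v_k,z^k-z}\qquad(z=(x,y)\in\Omega,\ k\ge1).
\end{equation}

(i): We have $\sum_k|c_k|<\infty$. The series $\sum_k\innp{r_k,z^k-z^*}$ converges by \eqref{eq:pert} and the Cauchy criterion. Since $(\mathcal E_k)$ is bounded, \eqref{eq:onestep} shows that it converges. By \eqref{eq:equiv}, so does $\norm{z^k-z^*}$.

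The right side of \eqref{eq:gap} tends to $0$, and the left side is a convex lower semicontinuous function of $z^k$. So every weak sequential cluster point $(\bar x,\bar y)$, which lies in $\Omega$, satisfies $f(\bar x,y)\le f(x,\bar y)$ on $\Omega$. It is therefore a saddle-point, and Fact~\ref{f:opial} applies.

(ii): The partial sums of $\sum_kr_k$ are bounded, by summation by parts for $N_k\delta_k$ and by the Cauchy--Schwarz inequality for $M_k\beta_{k-1}$. The other terms of $v_k$ in \eqref{eq:rec} telescope, so the partial sums of $\sum_kv_k$ are bounded too. Hence
\[
\Big|\sum_{k=1}^K\innp{v_k,z^k-z}\Big|
\le\sum_{k=1}^K\innp{v_k,z^k-z^*}+\Big\lVert\sum_{k=1}^Kv_k\Big\rVert\,\norm{z-z^*}\le C(1+\norm z).
\]
By summation by parts, a bound of the same form holds with the weights $t_{k-1}$ inserted. The first inequality of (ii) now follows from \eqref{eq:gap}, Jensen's inequality and $\sum_{k<K}t_k\ge Kt_0$. For the second, as in \cite{Ouyang}, apply the first at the bounded points $(x^*,\hat y_K)$ and $(\hat x_K,y^*)$, and use $f(x^*,\hat y_K)\le f^*\le f(\hat x_K,y^*)$.

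(iii): Taking $z=(x^*,y^k)$ and $z=(x^k,y^*)$ in \eqref{eq:gap} gives
\begin{equation}\label{eq:value}
|f(x^k,y^k)-f^*|\le\norm{v_k}\,\norm{z^k-z^*},
\end{equation}
and the right side is square-summable.
\end{proof}

\begin{corollary}\label{c:sharp}
Fix $a>0$ and constant parameters $\tau_k=\tau$, $\sigma_k=\sigma$, $\lambda_k=\theta_k=\theta\in(0,1]$, with none of \eqref{A}--\eqref{C} assumed. The following are equivalent.
\begin{enumerate}
\item The iterates converge weakly to a saddle-point, from every starting point, for every $f$ that satisfies Assumption~\ref{as:f}, has a saddle-point, and has $\Phi(x,y)=\innp{Ax,y}$ with $\norm A\le a$.
\item $\tau\sigma a^2\,\theta^2(2\theta+1)<2\theta-1$.
\end{enumerate}
The resulting bound on $\tau\sigma a^2$ is largest at $\theta=(1+\sqrt5)/4$, where it equals $10\sqrt5-22$.
\end{corollary}

\begin{proof}
If (ii) holds, then $\theta>1/2$ and \eqref{C} holds with $\omega=0$. Theorem~\ref{th:main} gives (i).

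Conversely, take $f(x,y)=axy$ on $\mathbf R^2$, whose only saddle-point is $0$. Here $L=\kappa=a\sqrt{\tau\sigma}$. The complex numbers $p_k:=x^k/\sqrt\tau-iy^k/\sqrt\sigma$ obey a linear recursion with characteristic polynomial
\[
\zeta^2-\big(1-i\kappa(1+\theta)\big)\zeta-i\kappa\theta.
\]
By the Schur--Cohn test, both roots can lie in the open unit disc only if
\[
\big(1-\kappa^2\theta(1+\theta)\big)^2+\kappa^2<(1-\kappa^2\theta^2)^2,
\]
which simplifies to (ii). If (ii) fails, label the roots so that $|\zeta_1|\ge1$. Since $1$ is not a root, $p_k-\zeta_2p_{k-1}=\zeta_1^k(1-\zeta_2)p_0$ does not tend to $0$ when $p_{-1}=p_0\ne0$. So (i) fails.

Finally, the derivative of $\ell_\theta^2$ has the sign of $1+2\theta-4\theta^2$, which gives the last assertion.
\end{proof}

\begin{remark}\label{rem:skew}
It is essential that the backward operator be a subdifferential. For \eqref{A}, this follows from \cite{Shehu1}. For $\theta<1$ and any $L>0$, take $\mathcal H=\mathbf C$ and $Bz=iLz$, and replace $\partial g$ by the monotone operator $z\mapsto i\gamma z$ with $\gamma\in\mathbf R$. Then $z^k=w^{-k}$ is an orbit if
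\[
1-w+i\gamma+iL\big((1+\theta)w-\theta w^2\big)=0.
\]
The real part is $1-c-Ls(1+\theta-2\theta c)$. On the upper half circle it is negative near $w=1$ and positive at $w=-1$, so it vanishes at some $w\ne1$. Choosing $\gamma$ to cancel the imaginary part gives an orbit that does not converge.
\end{remark}

\subsection{Linear Convergence under Strong Convexity}\label{sec:linear}

\begin{theorem}\label{th:linear}
Under the hypotheses of Theorem~\ref{th:main}, suppose that $\mu_1,\mu_2>0$. Then there are $C>0$ and $\varrho\in(0,1)$ such that the unique saddle-point $z^*$ satisfies
\[
\norm{z^k-z^*}^2+|f(x^k,y^k)-f^*|\le C\varrho^k\qquad(k\ge0).
\]
\end{theorem}

\begin{proof}
The operator $\partial g+B$ is strongly monotone with modulus $\mu:=\min\{\tau\mu_1,\sigma\mu_2\}$. Thus $\norm{z^m-z^*}\le\norm{v_m}/\mu$, and $E_m\le Ch_m$ for large $m$. Put $T_m:=\sum_{k>m}\norm{\delta_k}^2$. Letting $n\to\infty$ in \eqref{eq:star} gives
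\[
T_m\le C'h_m=C'(T_{m-2}-T_m)
\]
for large $m$. Hence $T_m$ decays geometrically, and so do $h_m$ and $E_m$. The bound on the function values follows from \eqref{eq:value}.
\end{proof}

\begin{remark}
Theorem~\ref{th:linear} does not require $\theta$ to be tuned to $\mu_1$ and $\mu_2$, and it bounds the values at the iterates themselves. However, it does not replace \cite[Theorem 3.14]{Ouyang}, which gives an explicit rate. We have not computed $C_\theta$ or the constants in our rates. We have also not determined the exact threshold in terms of $L$ alone for arbitrary nonlinear couplings. For $\theta=1$, Theorem~\ref{th:main} and Corollary~\ref{c:sharp} place it between $0.55$ and $1/\sqrt3\approx0.577$.
\end{remark}

\end{document}
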